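# Vague Priors, Hidden Variance and Gibbs Sampling for Nonidentified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unidentified parameters are often given vague normal priors, in the expectation that a Markov chain sampler will then handle the identified ones as well as it does under a flat prior. We show that this expectation can fail badly in long runs. For linear nonidentifiability, and stationary samplers built from Gibbs or normal random walk Metropolis updates, we find the scaled Monte Carlo variance of an identified function to within $O(1/\tau)$, uniformly in the run length. Here $\tau^2$ is the prior variance, and we assume moment conditions and a spectral gap at one value of $\tau$. Each autocovariance tends to its flat prior value, but their sum keeps an explicit extra term, the hidden variance.

We verify the assumptions for single-site Gibbs sampling of rank deficient logit, probit, Poisson and known-variance normal models with a proper embedded posterior. For every nonconstant estimable linear function, the hidden variance is then nonzero for almost every shape of prior covariance, and is unbounded over shapes. Batch means with batches of length $o(\tau^2)$ miss it, so their intervals can have coverage arbitrarily near zero. Redrawing the unidentified parameter at each iteration removes it.

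KEY WORDS AND PHRASES: Asymptotic variance; Batch means; Embedded posterior; Estimability; Overparameterization.

## 1 Introduction

Anyone who fits an overparameterized model by Markov chain Monte Carlo (MCMC) must decide what to do with the directions that the likelihood does not see. They can be constrained, left with a flat prior, or given a proper prior with a large variance $\tau^2$. The choice may have almost no effect on inference for estimable functions while having a large effect on computation.

Gelfand and Sahu (1999) found that the flat prior can work remarkably well. For certain Gaussian designs, the Gibbs sampler run on the improper posterior returns exact draws of every estimable function. In a logistic regression, they saw the lag 1 autocorrelation of a contrast fall from 0.62 to 0.01 as constraints were relaxed into increasingly diffuse priors. They suggested two principles for generalized linear models (GLM's): vaguer priors give faster convergence for estimable functions, and performance passes continuously to that of the flat prior.

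We examine these principles through the variance of ergodic averages. The first holds for random scan samplers, whatever the likelihood, if the posterior of the identified parameter is held fixed. The second is false. Under the moment and spectral gap conditions of Section 2, the asymptotic variance $\sigma_\tau^2$ of an identified function satisfies
$$\lim_{\tau\to\infty}\sigma_\tau^2=\sigma_\infty^2+2\,b^TA^{-1}b^*,$$
where $\sigma_\infty^2$ is the flat prior value, and $A$, $b$ and $b^*$ are computed from the flat prior sampler. The extra term is the sum of a tail of autocovariances whose height is of order $\tau^{-2}$ and whose length is of order $\tau^2$. It vanishes from autocorrelation plots, and it arises even when the identified and unidentified parameters are independent a posteriori. No normal approximation to the likelihood is involved.

Runs much shorter than $\tau^2$ do enjoy the flat prior efficiency. Much longer runs carry the whole extra term, while customary standard errors can go on reporting the flat prior value. In a one-way layout with twenty equally informative groups and a vague prior on the reference level, a nominal 95% Monte Carlo interval for that level's mean can have limiting coverage below 25%.

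Section 2 gives a simple calculation and the general setting. Section 3 proves the main theorem and shows that, for the random scan, no other independent proper prior on the same unidentified parameter does better. Section 4 treats GLM's. Section 5 takes up standard errors, a remedy and an example. A short summary closes the paper.

## 2 Samplers for Nonidentified Models

### 2.1 A Gaussian Calculation

Let $\bar y_i\sim N(\eta_i,1/n_i)$ with $\eta_i=\mu+\alpha_i$, $i=1,2$. Put flat priors on $\mu$ and $\alpha_1$ and let $\alpha_2\sim N(0,\tau^2)$, so that $\tau=0$ is the usual constraint. A posteriori, $\eta_1$, $\eta_2$ and $\alpha_2$ are independent. Update $\mu$ and then $\alpha$, and monitor $g=\eta_1-\eta_2$.

The draws of $\mu$ are autoregressive with coefficient $\lambda=1-\mathrm{var}(\mu\mid\alpha)/\mathrm{var}(\mu)$. The autocovariance of $g$ at lag $t\ge1$ is therefore
$$\lambda^{t-1}\,\mathrm{cov}(g,\mu)^2/\mathrm{var}(\mu).\tag{1}$$
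Here $\mathrm{var}(\mu)=1/n_2+\tau^2$, $\mathrm{cov}(g,\mu)=-1/n_2$ and $\mathrm{var}(\mu\mid\alpha)=1/(n_1+n_2)$. Every term of (1) tends to zero as $\tau\to\infty$, but their sum, $\mathrm{cov}(g,\mu)^2/\mathrm{var}(\mu\mid\alpha)$, is free of $\tau$.

Thus the asymptotic variance is $(1+2n_1/n_2)\,\mathrm{var}(g)$ for *every* finite $\tau$, just as under the constraint. Under the flat prior the draws of $g$ are independent, and it is $\mathrm{var}(g)$.

### 2.2 The General Setting

Suppose that an invertible linear map takes $\beta\in\mathbb R^p$ to $(\delta,\rho)\in\mathbb R^r\times\mathbb R^k$, and that the likelihood involves only $\delta$. Let the probability density $\nu$ be the posterior of $\delta$, the *embedded posterior* of Gelfand and Sahu. An independent $N(0,\tau^2I)$ prior on $\rho$ gives the posterior
$$\pi_\tau=\nu\otimes N(0,\tau^2I).$$
A flat prior gives the improper posterior $\nu(\delta)\,d\delta\,d\rho$. Section 4 brings general normal priors on $\beta$ into this form.

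Divide $\beta$ into $m$ blocks. Each block is updated either by a draw from its full conditional or by a random walk Metropolis step with a fixed centered normal increment. On Gibbs blocks we require $\beta\mapsto\delta$ to be one-to-one, so that the flat full conditionals are proper. Write $K_j^\tau$ and $K_j$ for the transition operators of update $j$ under $\pi_\tau$ and under the flat prior. We consider two scans:

- *systematic*: $P=K_1\cdots K_m$, $P^*=K_m\cdots K_1$ and $T_j=K_{j+1}\cdots K_m$;
- *random*: $P=P^*=m^{-1}\sum_jK_j$ and $T_j=m^{-1}I$.

In both cases $I-P=\sum_j(I-K_j)T_j$. The operator $P_\tau$ is built in the same way from the $K_j^\tau$.

Under the flat prior, the law of the new $\delta$ and of the increment of $\rho$ depends only on the current $\delta$. Hence $\delta$ is a Markov chain with stationary law $\nu$. All chains below are stationary; under the flat prior this refers to $\delta$.

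Fix a real function $g(\delta)$ with $\nu(g^4)<\infty$, centered so that $\nu(g)=0$. Let $c_\tau(t)$ be its autocovariances and $\bar g_N$ its average over $N$ iterations. Put
$$S_\tau(\omega)=\sum_{t\in\mathbb Z}c_\tau(t)e^{i\omega t},\qquad V_\tau(N)=N\,\mathrm{var}(\bar g_N),\qquad \sigma_\tau^2=S_\tau(0).$$
The subscript $\infty$ denotes the flat prior, and not a limit.

For a proper target density $\pi$, let $\Delta f=f(\beta')-f(\beta)$ be the change in $f$ during update $j$. Put $\mathcal E_j^\pi(f)=\frac12E|\Delta f|^2$ and $\mathcal E^\pi=\sum_j\mathcal E_j^\pi$, and write $\mathcal E^\tau$ when $\pi=\pi_\tau$. Our conditions are:

**(C1)** $\nu(|\delta|^{16})<\infty$.

**(C2)** For some $\gamma>0$, $\mathcal E^1(f)\ge\gamma\,\mathrm{var}_{\pi_1}(f)$ for all $f\in L^2(\pi_1)$.

Condition (C2) asks that the random scan sampler have a spectral gap at one prior variance, which we take as the unit. Constants $C$, the $O(\cdot)$ terms and the meaning of "large $\tau$" depend only on $\gamma$, on bounds for $\nu(|\delta|^{16})$ and $\nu(g^4)$, and on the linear map, blocks and proposals. Norms $\|\cdot\|_q$ are taken under $\pi_\tau$.

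We record some elementary facts. For a Gibbs update, $\mathcal E_j^\pi(f)=\inf_c\pi(|f-c|^2)$, the infimum being over functions $c$ free of block $j$. For a Metropolis update with increment law $Q$,
$$\mathcal E_j^\pi(f)=\tfrac12\iint\min\{\pi(\beta),\pi(\beta+v)\}\,|f(\beta+v)-f(\beta)|^2\,Q(dv)\,d\beta .$$
Both expressions are concave in $\pi$. So if $(\delta,\rho)\sim\pi$, if $\xi$ is independent of them, and if $\pi'$ is the law of $(\delta,\rho+\xi)$, then
$$\mathcal E^{\pi'}(f)\ge E\,\mathcal E^\pi\{f(\cdot\,,\cdot+\xi)\}.\tag{2}$$

Each update is a self-adjoint operator lying between $0$ and $I$, and the same holds for $K_j$ on $L^2(\nu)$. A Gibbs update is a projection. For a Metropolis update, write $\min(x,y)=\int_0^\infty1(x>s)1(y>s)\,ds$ and use the nonnegative definiteness of normal convolution (Baxendale, 2005).

Call $F=u(\delta)+a^T\rho$ *affine* if $u\in L^4(\nu)$, and call $\|u\|_4+|a|$ its *size*. In any update, flat or not, $\Delta\rho$ has sixteenth moment at most $C$, since it is bounded by a multiple of $|\delta'-\delta|$ or of the proposed increment. Hence $K_j$ acts boundedly on affine functions and preserves $a$.

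For the flat update started from $\delta\sim\nu$, put $\mathcal E_j(F,G)=\frac12E(\Delta F\,\Delta G)$, $\mathcal E_j(F)=\mathcal E_j(F,\bar F)$ and $\mathcal E=\sum_j\mathcal E_j$. Since $(\delta,\delta',\Delta\rho)$ and $(\delta',\delta,-\Delta\rho)$ have the same law,
$$\mathcal E_j(F,u)=\nu\{u\,(I-K_j)F\}\quad\text{for functions }u\text{ of }\delta.\tag{3}$$
In particular, $(I-K_j)F$ is a centered function of $\delta$. Finally, if $\pi$ is proper with $\delta$-marginal $\nu$, then
$$\mathcal E^\pi(F)\le\mathcal E(F)\quad\text{for affine }F.\tag{4}$$
For a Gibbs update, take $c=K_jF$. For a Metropolis update, the integral over $\rho$ of the minimum is at most the minimum of the two integrals.

## 3 The Hidden Variance

### 3.1 The Slow Parameter

Our first lemma separates two time scales. Fluctuations given $\rho$ relax in bounded time, and everything relaxes in time $O(\tau^2)$.

**Lemma 1** *Assume (C2). For $\tau\ge1$ and $f\in L^2(\pi_\tau)$,*
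$$\mathcal E^\tau(f)\ge\gamma\,E\,\mathrm{var}(f\mid\rho),\qquad \mathcal E^\tau(f)\ge\gamma\tau^{-2}\,\mathrm{var}(f),\tag{5}$$
$$\|f\|_2^2-\|P_\tau f\|_2^2\ge m^{-2}\mathcal E^\tau(f).\tag{6}$$
*There is also $\theta<1$, depending only on $\gamma$ and $m$, such that $\|P^tu\|_4\le C\theta^t\|u\|_4$ for centered $u(\delta)$. The same holds for $P^*$.*

**Proof:** Write $\rho=\rho_1+\xi$ with independent $N(0,I)$ and $N(0,(\tau^2-1)I)$ summands. By (2) and (C2), $\mathcal E^\tau(f)\ge\gamma E\,\mathrm{var}(f\mid\xi)$. Conditioning further on $\rho$ gives the first part of (5). The maximal correlation of $\rho$ and $\xi$ is $(1-\tau^{-2})^{1/2}$ (Gebelein, 1941). Hence $\mathrm{var}\{E(f\mid\xi)\}\le(1-\tau^{-2})\mathrm{var}(f)$, which gives the second part.

For the random scan, (6) follows from $0\le P_\tau\le I$. For the systematic scan, let $f_j=K_{j+1}^\tau\cdots K_m^\tau f$. As $0\le K_j^\tau\le I$,
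$$\|f_j-f_{j-1}\|_2^2\le\mathcal E_j^\tau(f_j)\le\|f_j\|_2^2-\|f_{j-1}\|_2^2,$$
and therefore
$$\mathcal E_j^\tau(f)^{1/2}\le\mathcal E_j^\tau(f_j)^{1/2}+\|f-f_j\|_2\le\sum_i\mathcal E_i^\tau(f_i)^{1/2}.\tag{7}$$
Squaring and summing gives $\mathcal E^\tau(f)\le m^2\sum_i\mathcal E_i^\tau(f_i)$, and (6) follows.

The same argument applies to $P$ on $L^2(\nu)$. With (4) and (C2), it gives $\|Pu\|_2^2\le(1-\gamma/m^2)\|u\|_2^2$ for centered $u$. Riesz–Thorin interpolation of $u\mapsto P^tu-\nu(u)$ between $L^2$ and $L^\infty$ completes the proof. □

Under (C1) and (C2) we may now define
$$\chi=\sum_{t\ge0}P^t(P-I)\rho,\qquad \phi=\rho+\chi(\delta).$$
Then $\nu(\chi)=0$, $\|\chi\|_4\le C$ and $P\phi=\phi$. Thus $\phi$ is the version of the unidentified parameter that is a martingale under the flat sampler. The prior makes $\rho$ independent of $\delta$, but the slow variable of the sampler is $\phi$, which need not be independent of $\delta$.

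Define $\chi^*$ and $\phi^*$ from $P^*$ in the same way. Define the $k$-vectors $b$, $b^*$ and $J(F)$, and the $k\times k$ matrix $A$, by
$$b=\nu(g\chi),\qquad b^*=\nu(g\chi^*),\qquad J(F)=\sum_j\mathcal E_j(\rho,T_jF),\qquad Aa=J(a^T\phi).\tag{8}$$
Thus $b$ and $b^*$ are the posterior covariances of $g$ with $\phi$ and $\phi^*$.

**Lemma 2** *Assume (C1) and (C2). Then $J(u)=-\nu\{\chi^*(I-P)u\}$ for $u\in L^4(\nu)$, and $a^TAa\ge\gamma|a|^2/(2m^2)$ for real $a$. For the random scan, $A$ is symmetric and $a^TAa=m^{-1}\mathcal E(a^T\phi)$.*

**Proof:** By (3),
$$J(u)=\sum_j\nu\{(T_ju)(I-K_j)\rho\}=\nu\{u\,(I-P^*)\rho\}.$$
The first claim follows because $(I-P^*)\rho=-(I-P^*)\chi^*$.

Let $F=a^T\phi$. By (4) and (C2), $\mathcal E(F)\ge\gamma|a|^2$. For the random scan, (3) gives $\mathcal E(\chi,F)=0$, so that $Aa=m^{-1}\mathcal E(\phi,F)$. This proves the claims in that case.

For the systematic scan, write $F_j=T_jF=a^T\rho+u_j$ for $0\le j\le m$, and put $h_j=u_j-u_{j-1}=(I-K_j)F_j$. Since $u_0=u_m$, we have $\sum_j\nu(u_jh_j)=\frac12\sum_j\|h_j\|_2^2$. Also $\|h_j\|_2^2=\mathcal E_j(F_j,h_j)\le\mathcal E_j(F_j)^{1/2}\|h_j\|_2$. Hence
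$$a^TAa=\sum_j\{\mathcal E_j(F_j)-\nu(u_jh_j)\}\ge\tfrac12\sum_j\mathcal E_j(F_j)\ge\frac{\mathcal E(F)}{2m^2},$$
the last step being as in (7). □

### 3.2 From Vague Priors to the Flat Prior

**Theorem 1** *Assume (C1) and (C2), and use either scan. Uniformly in $\tau\ge1$, $|\omega|\le\pi$ and $N\ge1$,*
$$S_\tau(\omega)=S_\infty(\omega)+2\,\mathrm{Re}\;b^T(A-i\omega\tau^2I)^{-1}b^*+O(\tau^{-1}),\tag{9}$$
$$V_\tau(N)=V_\infty(N)+2\int_0^{N/\tau^2}\Big(1-\frac{s\tau^2}{N}\Big)\,b^Te^{-sA}b^*\,ds+O(\tau^{-1}).\tag{10}$$
*Moreover $\sup_t|c_\tau(t)-c_\infty(t)|=O(\tau^{-1})$, whereas*
$$\sigma_\tau^2=\sigma_\infty^2+H+O(\tau^{-1}),\qquad H=2\,b^TA^{-1}b^*.\tag{11}$$

We call $H$ the *hidden variance*. By (9), the vague prior adds a spike to the spectral density at frequency zero. Increasing $\tau$ narrows the spike and leaves its height unchanged. By (10), the spike is immaterial when $N\ll\tau^2$ and counts in full when $N\gg\tau^2$. For the random scan, $H>0$ unless $b=0$. For the systematic scan it can have either sign.

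The proof measures errors in the seminorm
$$\|h\|_-=\sup\{|\pi_\tau(hf)|:\ \pi_\tau(f)=0,\ \mathcal E^\tau(f)\le1\},$$
which ignores constants. By (5) and the Cauchy–Schwarz inequality,
$$\text{(a) }\|h\|_-\le C\tau\|h\|_2;\qquad\text{(b) }\|h\|_-\le C\|h\|_2\ \text{ if }E(h\mid\rho)=0;\qquad\text{(c) }\|h-K_j^\tau h\|_-\le\|h\|_2.\tag{12}$$
We write $O_2$ and $O_-$ for errors in $\|\cdot\|_2$ and $\|\cdot\|_-$. The next lemma gives the first order effect of the prior on one iteration.

**Lemma 3** *Assume (C1) and (C2). For large $\tau$ and affine $F$ of size at most 1,*
$$(P_\tau-P)F=O_2(\tau^{-1}),\qquad (P_\tau-P)F=-\tau^{-2}\rho^TJ(F)+O_-(\tau^{-1}).\tag{13}$$
*Also, steps of $P_\tau$ and $P$ from a common $\beta\sim\pi_\tau$ can be coupled to agree with probability $1-O(\tau^{-1})$.*

**Proof:** Put $z=\rho/\tau$ and $D=(K_j^\tau-K_j)F$. We first show that
$$D=O_2(\tau^{-1}),\qquad D=-\tau^{-2}\rho^Ts(\delta)+O_-(\tau^{-1}),\tag{14}$$
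for some $s$ with $\|s\|_2\le C$ and $\nu(s)=\mathcal E_j(\rho,F)$.

*Gibbs updates.* Let $h=(I-K_j)F$, $d=(I-K_j)\rho$ and $s=dh$. Then $\nu(s)=\mathcal E_j(\rho,F)$. Since $K_jF$ is free of block $j$, $D=K_j^\tau h$. Put
$$R=\exp\{z^Td/\tau-|d|^2/(2\tau^2)\}.$$
Under the probability $R\pi_\tau$, we have $\delta\sim\nu$ and, independently, $\rho-d\sim N(0,\tau^2I)$. Since $\rho-d=K_j\rho$ is free of block $j$, the $j$th full conditional of $R\pi_\tau$ is the flat one. Therefore $K_j^\tau(Rh)=(K_j^\tau R)(K_jh)=0$.

Let $B=\{|d|\le\sqrt\tau,\ |z|\le2\sqrt\tau\}$. On $B$, $\log R$ is bounded. By (C1), $B^c$ has probability $O(\tau^{-8})$ under both $\pi_\tau$ and $R\pi_\tau$. The function
$$Y=K_j^\tau(Rh1_B)=-K_j^\tau(Rh1_{B^c})$$
thus satisfies $\|Y\|_4\le C$ and, by Hölder's inequality under $R\pi_\tau$, $\|Y\|_1\le C\tau^{-6}$. So $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}\le C\tau^{-2}$.

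On $B$ we have $|R-1-z^Td/\tau|\le C\tau^{-2}(1+|z|^2)|d|^2$. Hölder's inequality also gives $(1+z^Td/\tau)h1_{B^c}=O_2(\tau^{-2})$. Hence $Rh1_B=(1+z^Td/\tau)h+O_2(\tau^{-2})$, and
$$D=-K_j^\tau(\tau^{-2}\rho^Ts)+O_2(\tau^{-2}).$$
Since $\tau^{-2}\rho^Ts=O_2(\tau^{-1})$, (14) follows from (12a) and (12c).

*Metropolis updates.* Here $\Delta$ refers to the proposed move, and $Q$ denotes expectation over it. Let $x=-z^T\Delta\rho/\tau-|\Delta\rho|^2/(2\tau^2)$ be the log prior ratio. Since $z$ and $\Delta\rho$ are normal, $\|e^{|x|}-1\|_8\le C/\tau$ for large $\tau$.

Let $\alpha$ and $\alpha_\tau$ be the flat and proper acceptance probabilities, and put $\tilde\alpha=e^{x/2}\alpha$. Both $\alpha_\tau$ and $\tilde\alpha$ satisfy detailed balance for $\pi_\tau$. Since $\log(\alpha_\tau/\alpha)$ lies between $0$ and $x$, we have $|\alpha_\tau-\tilde\alpha|\le\alpha_\tau(e^{|x|}-1)$. Write $D=D_1+D_2$, where
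$$D_1=Q\{(\alpha_\tau-\tilde\alpha)\Delta F\},\qquad D_2=Q\{(e^{x/2}-1)\,\alpha\,\Delta F\}.$$
Both $E(\alpha|\Delta F|^4)$ and $E(\alpha_\tau|\Delta F|^4)$ are bounded, so $D_1$ and $D_2$ are $O_2(\tau^{-1})$. Detailed balance and Cauchy–Schwarz give
$$|\pi_\tau(fD_1)|=\tfrac12\big|E\{(\alpha_\tau-\tilde\alpha)\,\Delta F\,\Delta f\}\big|\le C\tau^{-1}\mathcal E^\tau(f)^{1/2}.$$
Expanding the exponential gives $D_2=-\tau^{-2}\rho^Ts+O_2(\tau^{-2})$ with $s=\frac12Q(\alpha\,\Delta\rho\,\Delta F)$. With (12a), this proves (14).

*The full iteration.* By (12b), we may replace $s$ by $\nu(s)$ in (14). Now
$$P_\tau-P=\sum_jL_j(K_j^\tau-K_j)T_j,$$
where $L_j=K_1^\tau\cdots K_{j-1}^\tau$ for the systematic scan and $L_j=I$ for the random scan. Apply (14) to each $T_jF$. By (12c), dropping $L_j$ costs $O_-(\tau^{-1})$. This proves (13).

For the coupling, the total variation distance between $R\pi_\tau$ and $\pi_\tau$ is at most $\nu(|d|)/\tau$. The mean distance between their $j$th full conditionals is at most twice this. For Metropolis updates, $|\alpha_\tau-\alpha|\le|x|$. Couple the updates successively until the first disagreement. □

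**Proof of Theorem 1:** Let $\zeta=e^{i\omega}$. By Lemma 1, $I-\zeta P_\tau$ is invertible on centered functions, and
$$S_\tau(\omega)=2\,\mathrm{Re}\,\pi_\tau\{g\,(I-\zeta P_\tau)^{-1}g\}-\nu(g^2).$$
By (6),
$$\mathrm{Re}\,\pi_\tau\{\bar f\,(I-\zeta P_\tau)f\}\ge\tfrac12\big(\|f\|_2^2-\|P_\tau f\|_2^2\big)\ge\mathcal E^\tau(f)/(2m^2).$$
Taking $f=(I-\zeta P_\tau)^{-1}h_2$ shows that, for centered $h_1$ and $h_2$,
$$\big|\pi_\tau\{h_1(I-\zeta P_\tau)^{-1}h_2\}\big|\le2m^2\|h_1\|_-\|h_2\|_-.\tag{15}$$
As $\|g\|_-\le C$ by (12b), all quantities in the theorem are bounded. We may therefore assume that $\tau$ is large.

We solve $(I-\zeta P_\tau)F=g$ approximately. Take $F=u+a^T\phi$, where $u=(I-\zeta P)^{-1}g$ and $a\in\mathbb C^k$ is bounded. Then $F$ is centered and of bounded size, and Lemma 3 gives
$$(I-\zeta P_\tau)F=g+(1-\zeta)\,a^T(\rho+\chi)+\zeta\tau^{-2}\rho^T\{J(u)+Aa\}+O_-(\tau^{-1}).$$
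The terms in $\rho$ cancel if we choose
$$a=-(A+\lambda I)^{-1}J(u),\qquad\lambda=\tau^2(\bar\zeta-1).$$

This inverse exists and has norm at most $C/(1+\tau^2|\omega|)$. If $|\lambda|\ge2\|A\|$, this follows from the Neumann series. Otherwise $\mathrm{Re}\,\lambda=-|\lambda|^2/(2\tau^2)=O(\tau^{-2})$, and it follows from Lemma 2. So $a$ is indeed bounded, $(1-\zeta)a^T\chi=O_-(\tau^{-2})$, and
$$(I-\zeta P_\tau)F=g+O_-(\tau^{-1}).\tag{16}$$
By (15),
$$\pi_\tau\{g(I-\zeta P_\tau)^{-1}g\}=\pi_\tau(gF)+O(\tau^{-1})=\nu(gu)+b^Ta+O(\tau^{-1}).$$

Since $(I-P)u=g-(1-\zeta)Pu$, Lemma 2 gives $J(u)=-b^*+O(|\omega|)$. The bound on the inverse also holds with $-i\omega\tau^2$ in place of $\lambda$, and $|\lambda+i\omega\tau^2|\le\tau^2\omega^2/2$. The resolvent identity then gives $a=(A-i\omega\tau^2I)^{-1}b^*+O(\tau^{-2})$. As $S_\infty(\omega)=2\,\mathrm{Re}\,\nu(gu)-\nu(g^2)$, this proves (9), and hence (11).

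Now put $\tilde c(t)=\tau^{-2}b^Te^{-|t|A/\tau^2}b^*$ and $Z=\tau^{-2}A-i\omega I$. Then
$$\sum_t\tilde c(t)e^{i\omega t}=2\tau^{-2}\,\mathrm{Re}\;b^T(I-e^{-Z})^{-1}b^*-\tau^{-2}b^Tb^*.$$
The function $(1-e^{-x})^{-1}-x^{-1}$ is analytic for $|x|<2\pi$, and $\|Z\|\le4$. So this sum is within $O(\tau^{-2})$ of the middle term of (9).

The Fourier series of $c_\tau-c_\infty-\tilde c$ is therefore uniformly $O(\tau^{-1})$, and so are its coefficients and its Fejér means. The bound on the coefficients gives the claim about autocovariances. The bound on the Fejér means gives
$$V_\tau(N)=V_\infty(N)+\sum_{|t|<N}(1-|t|/N)\,\tilde c(t)+O(\tau^{-1}).$$
The last sum is a Riemann sum, of mesh $\tau^{-2}$, for the middle term of (10). Its integrand has total variation at most $C$, so (10) follows. □

### 3.3 Other Proper Priors

Could a prior with heavier tails, or of some other form, avoid the hidden variance? For the random scan it cannot. Let $\sigma^2(w)\in[0,\infty]$ be the asymptotic variance for the target $\nu\otimes w$, where $w$ is any probability density for $\rho$.

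**Theorem 2** *Consider the random scan.*

*(a) For any $\nu$, convolving $w$ with a probability distribution cannot increase $\sigma^2(w)$. In particular, $\sigma_\tau^2$ is nonincreasing in $\tau$.*

*(b) Under (C1) and (C2), $\inf_w\sigma^2(w)=\sigma_\infty^2+H$.*

Thus, whenever $b\neq0$, the improper prior beats every independent proper prior on $\rho$ by a fixed margin.

**Proof:** Let $\pi=\nu\otimes w$. The chain is reversible, so the spectral theorem gives
$$\sigma^2(w)=2\sup_f\{2\pi(gf)-m^{-1}\mathcal E^\pi(f)\}-\nu(g^2),\tag{17}$$
the supremum being over bounded real $f$.

For (a), take $\pi'$ and $\xi$ as in (2), and let $f_1(\delta,\rho)=Ef(\delta,\rho+\xi)$. Then $\pi'(gf)=\pi(gf_1)$. Jensen's inequality and (2) give $\mathcal E^\pi(f_1)\le\mathcal E^{\pi'}(f)$. Now apply (17).

For (b), take $F=u+a^T\phi$ with $u=(I-P)^{-1}g$ and $a=A^{-1}b$. By (3) and Lemma 2, $m^{-1}\mathcal E(F)=\nu(gu)+a^Tb$. Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. Truncation reduces increments, so $\mathcal E^\pi([F]_M)\le\mathcal E(F)$ by (4). Independence and dominated convergence give, as $M\to\infty$,
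$$\pi(g[F]_M)=\pi\{g\,([F]_M-[a^T\rho]_M)\}\to\nu(gu)+a^Tb.$$
Hence (17) yields $\sigma^2(w)\ge\sigma_\infty^2+H$. By Theorem 1, normal priors approach this bound. □

We end this section with the related literature. Liu and Wu (1999) and Meng and van Dyk (1999) studied proper and improper working priors in data augmentation. Hobert and Marchev (2008) proved that Haar measure gives an asymptotic variance no larger than that of any proper working prior. Theirs is the closest antecedent of Theorem 2. In the algorithms they compare, however, the working parameter is redrawn at every iteration, so there is no slow variable.

For Gaussian targets, exact variance calculations for linear functions go back to Green and Han (1992). Convergence rates and the effects of vague priors and constraints are treated by Roberts and Sahu (1997), Gelfand, Carlin and Trevisani (2001) and Zanella and Roberts (2021). Beskos *et al.* (2018) obtain a diffusion limit for movement along a posterior ridge. Kitagawa and Kuang (2026) show that the spectral gap of a local sampler vanishes as flat regions grow. Theorem 1 determines how much of such slowness reaches the identified functions.

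It is well known that a weakly coupled slow mode can spoil error estimates; see Schaefer, Sommer and Virotta (2011). The corrector $\chi$ and the seminorm $\|\cdot\|_-$ are standard tools of homogenization (Kipnis and Varadhan, 1986). Bounding a Dirichlet form through a mixture, as in (2), follows Madras and Randall (2002).

## 4 Hidden Variance for the Generalized Linear Model

Let $\eta=X\beta$, where $X$ has rank $r<p$ and no zero column. We consider binomial responses with logit or probit link, Poisson responses with log link, and normal responses with identity link and known variance. Fix linear coordinates $(\delta,\rho_0)$ such that $\eta_i=v_i^T\delta$, and write the likelihood as $e^{-\ell(\delta)}$.

Take the prior proportional to $\exp\{-\beta^T\Omega\beta/(2\tau^2)\}$, where $\Omega$ is nonnegative definite and is positive definite on the null space of $X$. This includes every $N(0,\tau^2\Lambda)$ prior. Partition $\Omega$ in the coordinates $(\delta,\rho_0)$ and complete the square:
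$$\beta^T\Omega\beta=|\rho|^2+\delta^TM\delta,\qquad\rho=\Omega_{22}^{1/2}(\rho_0+G\delta),\qquad G=\Omega_{22}^{-1}\Omega_{21},\tag{18}$$
with $M$ nonnegative definite. The posterior is then $\nu_\epsilon\otimes N(0,\tau^2I)$, where $\epsilon=\tau^{-2}$ and $\nu_\epsilon\propto\exp\{-\ell(\delta)-\epsilon\,\delta^TM\delta/2\}$.

**Theorem 3** *Consider one of these GLM's with $\int e^{-\ell(\delta)}d\delta<\infty$, and run the single-site Gibbs sampler with either scan. Let $g\in L^4(\nu_0)$, centered under each posterior.*

*(a) Conditions (C1) and (C2) hold for $\nu_\epsilon$, uniformly in $\epsilon\in[0,1]$. As $\tau\to\infty$, the asymptotic variance tends to $\sigma_\infty^2+H$, both terms being computed from $\nu_0$.*

*(b) If $g$ is a nonconstant estimable linear function, then $H\ne0$ for Lebesgue almost every positive definite $\Omega$, and $\sup_\Omega H=\infty$.*

The flat value $\sigma_\infty^2$ does not involve $\Omega$. So the shape of a vague prior is forgotten by the posterior of $g$ but retained by its Monte Carlo variance. This is so for every design and data set covered by the theorem.

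The proof of (C2) adapts a duality argument that Kook and Vempala (2026) use for convex bodies, together with an integration by parts from Villani (2009).

**Proof:** *The conditions.* An integrable log-concave function has exponential tails, and $\nu_\epsilon\le C\nu_0$. This gives (C1).

Write $\nu_\epsilon\otimes N(0,I)\propto e^{-U(\beta)}$. We claim that, for some $\kappa$ not depending on $\epsilon$,
$$\mathrm{tr}\,\nabla^2U\le\tfrac14|\nabla U|^2+\kappa.\tag{19}$$
In the binomial and normal cases $\nabla^2U$ is bounded. In the Poisson case $\mathrm{tr}\,\nabla^2U\le C(1+W)$, where $W=\sum_ie^{\eta_i}$, so it suffices to show that $W\le C(1+|\nabla_\delta U|)$.

If this fails, there is a sequence of pairs $(\delta,\epsilon)$ along which $W\to\infty$, $\nabla_\delta U/W\to0$ and $e^{\eta_i}/W\to q_i$. Then $\epsilon M\delta/W$ converges to $-\sum_iq_iv_i$, which must equal $Mc$ for some $c$. Since $\eta_i\to\infty$ whenever $q_i>0$, we have $c^TM\delta=-\sum_iq_i\eta_i\to-\infty$. Hence $Mc\neq0$. But then $\epsilon\,c^TM\delta/W\to c^TMc>0$, a contradiction. This proves (19).

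In the rest of this step, expectations and norms are under $e^{-U}$, normalized. For smooth, compactly supported $h$, integration by parts gives
$$E(|\nabla U|^2h^2)=E(h^2\,\mathrm{tr}\,\nabla^2U)+2E(h\,\nabla h^T\nabla U).$$
With (19), this implies
$$E(|\nabla U|^2h^2)\le2\kappa\|h\|_2^2+8\|\nabla h\|_2^2.\tag{20}$$

Let $\mathcal L_j\psi=\partial_j^2\psi-\partial_jU\,\partial_j\psi$ and $\mathcal L=\sum_j\mathcal L_j$, for $\psi\in C_c^\infty(\mathbb R^p)$. We use two standard facts (Bakry, Gentil and Ledoux, 2014). The functions $\mathcal L\psi$ are dense among the centered functions of $L^2$, by essential self-adjointness. Since $U$ is convex, Bochner's formula gives $\|\nabla^2\psi\|_2\le\|\mathcal L\psi\|_2$.

The Poincaré constant $C_P$ of a log-concave law is at most a universal multiple of its second moment (Bobkov, 1999), so it is bounded uniformly in $\epsilon$. It gives $\|\nabla\psi\|_2^2\le C_P\|\mathcal L\psi\|_2^2$. Applying (20) to each $h=\partial_j\psi$, we obtain
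$$\sum_j\|\mathcal L_j\psi\|_2^2\le(18+4\kappa C_P)\,\|\mathcal L\psi\|_2^2.$$
Each $\mathcal L_j\psi$ has mean zero under the $j$th full conditional. Therefore
$$|E(f\,\mathcal L\psi)|=\Big|\sum_jE\{(f-K_j^1f)\,\mathcal L_j\psi\}\Big|\le\{(18+4\kappa C_P)\,\mathcal E^1(f)\}^{1/2}\|\mathcal L\psi\|_2.$$
By density, (C2) holds with $\gamma^{-1}=18+4\kappa C_P$.

*The limit.* Theorem 1 now applies to every $\nu_\epsilon$ with the same constants. It remains to show that $\sigma_\infty^2$, $b$, $b^*$ and $A$ are continuous at $\epsilon=0$.

By dominated convergence, $\nu_\epsilon$ and its flat full conditionals converge in total variation. Hence so does the joint law of $\delta$ and the increments of $\rho$ over any fixed number of flat updates. Inserting the series for $\chi$ and $\chi^*$ writes each of the four quantities as a series, which converges geometrically and uniformly in $\epsilon$ by Lemma 1. Each term is the expected product of two factors along the flat chain, a factor being a value of $g$ or an increment of $\rho$. These products are bounded in $L^2$, so every term converges. This proves (a).

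*Dependence on $\Omega$.* Multiplying $\rho$ by an invertible matrix $B$ changes $(b,b^*,A)$ to $(Bb,Bb^*,BAB^T)$ and leaves $H$ unchanged. Adding $G\delta$ to $\rho$ changes $\phi$ and $\phi^*$ only by constants. By (3) it changes $J(F)$ by $\nu\{G\delta\,(I-P)F\}$, so it leaves $A$ unchanged. If $b_0$, $b_0^*$ and $A_0$ correspond to $\rho_0$, then (18) gives
$$H=2\,(b_0-x)^TA_0^{-1}(b_0^*-x),\qquad x=\Omega_{22}^{-1}\Omega_{21}\,\mathrm{cov}_{\nu_0}(\delta,g).$$
The covariance is nonzero, and $A_0^{-1}$ has positive definite symmetric part. For each $\Omega_{22}$, $H$ is therefore a polynomial in $\Omega_{21}$ that is unbounded above, and its zeros form a null set. Every $\Omega_{21}$ occurs in a positive definite $\Omega$. This proves (b). □

## 5 Gibbs Sampling and Monte Carlo Standard Errors

An inflated variance is only a cost in computing time if the user knows about it. We next ask what a standard output analysis reports.

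### 5.1 Theoretical Results

Divide a run of length $N$ into $N/l$ batches of length $l$. Let $Z_i$ be $l^{-1/2}$ times the sum of $g$ over batch $i$. The batch means estimator $\hat\sigma^2$ is the sample variance of the $Z_i$.

**Theorem 4** *Assume (C1) and (C2), or the setting of Theorem 3. Let $\tau\to\infty$, $N/\tau^2\to\infty$, $l\to\infty$ and $l/\tau^2\to0$.*

*(a) $\sqrt N\,\bar g_N$ converges in law to $N(0,\sigma_\infty^2+H)$, while $\hat\sigma^2\to\sigma_\infty^2$ in probability. If $\sigma_\infty^2+H>0$, the coverage of $\bar g_N\pm z\hat\sigma/\sqrt N$ therefore tends to*
$$2\Phi\Big(z\,\sigma_\infty\big/\sqrt{\sigma_\infty^2+H}\Big)-1.\tag{21}$$

*(b) If $\rho$ is redrawn from $N(0,\tau^2I)$ after every iteration, with $\delta$ held fixed, the asymptotic variance tends to $\sigma_\infty^2$.*

The common choice $l\approx\sqrt N$ (Jones *et al.*, 2006) falls under (a) whenever $\tau^2\ll N\ll\tau^4$. By Lemma 1, such runs are much longer than the relaxation time of the whole chain, unidentified directions included. By Theorem 3(b), the coverage (21) can be arbitrarily near zero.

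The move in (b) is familiar from marginal augmentation (Meng and van Dyk, 1999) and from Kitagawa and Kuang (2026). It preserves the posterior and needs no likelihood evaluation. Part (b) shows that it matters even when only identified functions are of interest.

**Proof:** Let $F$ be real, affine and of bounded size. The martingale differences $M_t=F(\beta_t)-P_\tau F(\beta_{t-1})$ have bounded fourth moments, and
$$\sum_{t=0}^{n-1}(I-P_\tau)F(\beta_t)=\sum_{t=1}^nM_t+F(\beta_0)-F(\beta_n).\tag{22}$$

Let $q(\delta)$ be the conditional variance of the change in $F$ over one flat iteration, so that $\|q\|_2\le C$. The coupling in Lemma 3 and the fourth moment bounds give $\|E(M_1^2\mid\beta_0)-q(\delta_0)\|_1\to0$. By (15), the spectral density of a centered real $h$ is at most $4m^2\|h\|_-^2$, so
$$\mathrm{var}\Big\{\sum_{t<N}h(\beta_t)\Big\}\le4m^2N\|h\|_-^2.\tag{23}$$
Taking $h=q-\nu(q)$ and using (12b), we obtain
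$$N^{-1}\sum_{t=1}^NE(M_t^2\mid\beta_{t-1})-\nu(q)\to0\quad\text{in }L^1.\tag{24}$$

First take $F$ from (16) with $\omega=0$. Then $\|F\|_2=O(\tau)=o(\sqrt N)$. By (16), (22) and (23), $\sqrt N\bar g_N-N^{-1/2}\sum_tM_t\to0$ in $L^2$. Comparing variances and using (10) shows that $\nu(q)\to\sigma_\infty^2+H$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now gives the normal limit. Its variance condition is (24), and its Lindeberg condition follows from the fourth moments.

Next take $F=u=(I-P)^{-1}g$, for which $\nu(q)=\|u\|_2^2-\|Pu\|_2^2$ is the flat asymptotic variance. Let $Y_i$ be $l^{-1/2}$ times the sum of the $M_t$ corresponding to batch $i$. By (22) and the first part of (13),
$$\|Z_i-Y_i\|_2\le C\,(l^{1/2}/\tau+l^{-1/2})\to0.$$
The variables $Y_i^2-l^{-1}\sum E(M_t^2\mid\beta_{t-1})$, the sum being over the same $t$, are martingale differences in $i$. Their variances are bounded, by Burkholder's inequality. As $N/l\to\infty$, (24) shows that the average of the $Y_i^2$ tends to $\sigma_\infty^2$ in probability, and hence so does that of the $Z_i^2$. The average of the $Z_i$ has variance $lV_\tau(N)/N\to0$. This proves (a).

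In (b), $\delta$ is a Markov chain with operator $\bar Pv=E(P_\tau v\mid\delta)$. By (5) and (6), its norm on centered functions is at most $(1-\gamma/m^2)^{1/2}$. Hence, by (13),
$$(I-\bar P)^{-1}g-u=(I-\bar P)^{-1}(\bar P-P)u=O_2(\tau^{-1}).$$
The asymptotic variance is $2\nu\{g(I-\bar P)^{-1}g\}-\nu(g^2)$, so (b) follows. □

### 5.2 An Example

Consider the one-way layout $\eta_i=\mu+\alpha_i$, $i=1,\dots,n$, in the setting of Theorem 3. Under $\nu_0$ the $\eta_i$ are independent, with variances $s_i^2$, say. Update $\mu,\alpha_1,\dots,\alpha_n$ in this order. With the flat prior, successive draws of $\eta$ are independent, so $\sigma_\infty^2=\mathrm{var}(g)$.

Let $K_\mu$ be the flat update of $\mu$ and put $d=(I-K_\mu)\mu$. The updates of $\alpha$ fix $\mu$ and replace a function of $\eta$ by its mean. Up to constants, therefore, $\phi=\mu-d$ and $\phi^*=\mu$, and (8) gives $A=\nu_0(d^2)$.

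If $\sum_ic_i=1$, then $(I-K_\mu)c^T\eta=d$. It follows that $\mathrm{cov}(c^T\eta,d)=A$ and $A\le\mathrm{var}(c^T\eta)$. Minimizing over $c$ gives $A^{-1}\ge\sum_is_i^{-2}$. Write $\rho=\mu-q^T\eta$, up to scale. For $g=c^T\eta$ we find $b^*=\sum_ic_iq_is_i^2$ and $b=b^*-A$, so that
$$H\ge2b^*\Big(b^*\sum_is_i^{-2}-1\Big),$$
with equality for normal data.

With a vague prior on $\alpha_n$ alone, $q$ is the $n$th unit vector. For $g=\eta_n$ and equal $s_i$, the limiting asymptotic variance is at least $2n-1$ times the flat one. When $n=20$, (21) is below 0.25 for a nominal 95% interval.

With the exchangeable prior $N(0,\tau^2I)$, $q_i=1/(n+1)$. For normal data and the average of the $\eta_i$, the ratio to the flat value is
$$1+\frac{2n}{n+1}\Big(\frac{n\mathcal R}{n+1}-1\Big),$$
where $\mathcal R$ is the ratio of the arithmetic to the harmonic mean of the $s_i^2$. This is a little below 1 for a large balanced layout, and grows without bound with the imbalance. It occurs for a design and prior covered by the exact sampling theorem of Gelfand and Sahu.

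Finally, the slopes in their logistic example have the structure of Section 2.1. Table 1 compares their reported autocorrelations with exact values from (1), taking $(n_1,n_2)=(60,40)$. These values were chosen to match, so the calculation is a normal analogue of their model and not a reanalysis of the data.

| $\log_{10}\tau^2$ | −5 | −4 | −2 | −1.8 | −1.5 | −1.3 | −1 | 0 |
|---|---|---|---|---|---|---|---|---|
| Lag 1, reported | .62 | .60 | .43 | .38 | .28 | .17 | .08 | .01 |
| Lag 1, $\mu,\alpha_1$ flat | .60 | .60 | .43 | .37 | .26 | .20 | .12 | .01 |
| $\sigma_\tau^2/\mathrm{var}(g)$ | 4.0 | 4.0 | 4.0 | 4.0 | 4.0 | 4.0 | 4.0 | 4.0 |
| Lag 1, $\mu,\alpha_1\sim N(0,1)$ | .58 | .58 | .40 | .34 | .23 | .17 | .08 | .00 |
| $\sigma_\tau^2/\mathrm{var}(g)$ | 3.8 | 3.8 | 3.7 | 3.6 | 3.4 | 3.2 | 2.7 | 1.0 |

Table 1: Lag 1 autocorrelation and variance inflation for the contrast as the constraint is relaxed.

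With flat priors on the other parameters, the reported decline is reproduced with no gain in efficiency at all. With $N(0,1)$ priors, which Gelfand and Sahu used, a real gain appears at the right of the table, where the prior has changed shape and become exchangeable.

## 6 Summary

Under (C1) and (C2), a vague normal prior on unidentified parameters reproduces the flat prior autocovariances at every lag, but the asymptotic variance differs by $2b^TA^{-1}b^*$. This term depends on the shape of the prior and not on its scale. For the GLM's of Section 4 it is generically nonzero and can be arbitrarily large. Short batches do not detect it, and redrawing the unidentified parameter removes it.

Our results concern stationary chains in fixed dimension. The exact expansion is for normal priors, and the comparison with other priors is for the random scan. For Metropolis updates, and for mixed models with unknown variance components, the two conditions remain to be checked case by case.
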